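\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\cS}{\mathcal S}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Superfast Iterative Refinement of\\ Low Rank Approximation of a Matrix:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crude {\em Low Rank Approximation (LRA)} of a large matrix can be improved by Alternating Least Squares steps that read only a few rows or columns, drawn according to the leverage scores of the current iterate. The Main Theorem of Luan and Pan states that, given a spectral gap and a good enough start, these steps come close to the top singular subspace with a high probability. We give a short, self-contained proof. It never estimates the quality of a least squares solution. Only the row space of that solution matters, and it equals the row space of a sampled matrix product. One variance computation and two triangle inequalities then control a step. We obtain the theorem with all its original constants, and a smaller sample suffices: $2\beta^{-1}r^2\epsilon^{-1}\xi^{-1}$ rows or columns per step instead of $1296\beta^{-1}r^2\epsilon^{-2}\xi^{-4}$.
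\end{abstract}

\noindent{\bf Abbreviations and Pointers}
\smallskip

ALS, Alternating Least Squares (Sec.~\ref{sref})

LLSP, Linear Least Squares Problem (Sec.~\ref{sref})

LRA, Low Rank Approximation (Sec.~\ref{smot})
\medskip

\noindent{\bf Definitions and Pointers}
\smallskip

$\|\cdot\|$, $\|\cdot\|_F$, $X^+$, $\range(X)$, $\sigma_j$, $\theta$ (Sec.~\ref{sbrief})

$U,\Sigma,V$, the $r$-top SVD of the input matrix $M$ (Eqn.~(\ref{eqsvd}))

$W$ and $K$, rescaled left singular vectors of $M$ (Eqn.~(\ref{eqK}))

$\dist$, the Principal Angle Distance (Def.~\ref{defdist})

$\beta$, $p_i$, $l$, $\cS$, the sampling parameters and matrix (Defs.~\ref{defp} and \ref{defS})

\section{Introduction}

\subsection{Superfast LRA: motivation}\label{smot}

A matrix that is too large to be read in full calls for {\em superfast} algorithms, whose cost is sublinear in the number of its entries. No such algorithm finds an accurate LRA of every matrix, since an unread entry may be huge. Luan and Pan \cite{LP19} studied the more tractable task of improving a crude LRA that is already at hand. We revisit the convergence theorem for their algorithm.

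\subsection{Some background (briefly)}\label{sbrief}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the Moore--Penrose pseudo inverse, and $\range(X)$ for the column span. Fix $M\in\mathbb R^{m\times n}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and a target rank $1\le r<\min\{m,n\}$. The columns of $U$ and $V$ are the $r$ top left and right singular vectors of $M$. The tail of the spectrum is measured by
$$\theta:=\frac{1}{\sigma_{r+1}}\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}\ge1.$$

\subsection{Superfast randomized iterative refinement}\label{sref}

The ALS method improves an approximation $M\approx AB$, with $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{r\times n}$, by solving an LLSP for each factor in turn. In \cite{LP19} the LLSP for $B$ is compressed by a random matrix $\cS$ that selects and scales $l$ rows:
\begin{equation}\label{eqstep}
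B:=(\cS A)^+\cS M.
\end{equation}
The factor $A$ is updated likewise, from $l$ columns.

The Main Theorem \cite[Thm.~5.2]{LP19} assumes that $\sigma_{r+1}\le\sigma_r/2$, that the initial factor lies within Principal Angle Distance $1/2$ of $U$, and that $\epsilon\le(8\theta)^{-2}$ and $\xi<1/3$. It asserts that $\tau=\lceil\frac12\log_{0.87}(8\theta\epsilon)\rceil$ iterations with
\begin{equation}\label{eqlold}
l=\lceil1296\beta^{-1}r^2\epsilon^{-2}\xi^{-4}\rceil
\end{equation}
reduce this distance to at most $4\theta\sqrt\epsilon$, with failure probability at most $2\tau\xi$. Here $\beta\le1$ is the slack allowed in the sampling probabilities.

\subsection{A short route to the Main Theorem}

The argument in \cite{LP19} first shows that (\ref{eqstep}) has a near-optimal residual, by controlling three random quantities (Thm.~4.1 and Appendix~A there). It converts this into a bound on angles by means of a block decomposition of a pseudo inverse, an auxiliary LLSP, and a lower bound on a singular value (Thm.~5.1). Two case analyses (Lemma~5.1 and Cor.~5.1) then lead to the final induction.

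We replace everything before that induction by two lemmas of a few lines each. They rest on two observations.
\begin{enumerate}
\item The pseudo inverse has no effect on the subspace being computed:
$$\range(B^T)=\range(M^T\cS^T\cS A)\quad\text{for every matrix }\cS.$$
So we need no bound on a residual, on $(\cS A)^+$, or on the distortion of $\range(A)$ by $\cS$.
\item In this formula the sampling error $\cS^T\cS-I$ acts {\em before} $M^T$ does. So the singular values can be factored out, and the error need only be tested against one fixed matrix $K$ with $\|K\|_F^2\le r+\theta^2$, however large $\sigma_1/\sigma_r$ is.
\end{enumerate}
Our tools are the SVD, additivity of variance, and Markov's inequality. The new route also closes a gap, because the singular value bound just mentioned does not hold as stated (see Appendix~\ref{sapp}).

\subsection{Related Works}

The algorithm and the Main Theorem are due to Luan and Pan \cite{LP19}, and theirs is the only earlier argument for it known to us. The sampling scheme comes from Drineas, Mahoney, and Muthukrishnan \cite{DMM08}. Our Lemma~\ref{levar} is the variance bound of Drineas, Kannan, and Mahoney \cite{DKM06} for sampled matrix products; we include its proof.

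The link between exact ALS and the power method is well known (see, e.g., \cite{ORU18}). Jain, Netrapalli, and Sanghavi \cite{JNS13} and Hardt \cite{H14} treated ALS for matrix completion as a perturbed power method. The two estimates in our Lemma~\ref{ledet} follow the pattern of \cite{H14} and of Hardt and Price \cite[Lemma~2.3]{HP14}. Applied directly, the latter lemma would require $\|M^T(\cS^T\cS-I)Q\|$ to be small relative to $\sigma_r-\sigma_{r+1}$, for an orthonormal basis $Q$ of $\range(A)$. That norm can grow with $\sigma_1$, which the Main Theorem leaves unrestricted.

Joining the top singular vectors and a rescaled tail into one matrix, as we do in $K$, is a device used by Cohen et al.\ \cite{CEMMP15} for projection-cost preserving sketches. Chenakkod and Derezi\'nski \cite{CD26} analyze a different sketched power method, which iterates with one fixed sketch of the whole input. Our contribution is the reduction of the Main Theorem, through the two observations above, to the elementary estimates of \cite{DKM06,H14,HP14}.

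\subsection{Organization of the paper}

Sec.~\ref{sbck} fixes notation. Secs.~\ref{sdet} and \ref{ssmp} contain the deterministic and the probabilistic lemma. Sec.~\ref{smain} states the algorithm and proves the Main Theorem, and Sec.~\ref{sconc} concludes. Appendix~\ref{sapp} describes the gap mentioned above and is not used in the proof.

\section{Background}\label{sbck}

Split the full SVD of $M$ as
\begin{equation}\label{eqsvd}
M=U\Sigma V^T+U_\perp\Sigma_\perp V_\perp^T,
\end{equation}
where $[U~~U_\perp]$ and $[V~~V_\perp]$ are orthogonal matrices and $\Sigma=\diag(\sigma_j)_{j=1}^r$. Put\footnote{The ratio $\theta$ presupposes $\sigma_{r+1}>0$. If $\sigma_r>\sigma_{r+1}=0$, all our proofs hold with $W:=0$ and $\theta:=1$.}
\begin{equation}\label{eqK}
W:=U_\perp\Sigma_\perp/\sigma_{r+1},\qquad K:=[U~~W].
\end{equation}
Then, for all $x\in\mathbb R^m$,
\begin{equation}\label{eqfacts}
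MV=U\Sigma,\quad MV_\perp=\sigma_{r+1}W,\quad \|W^Tx\|\le\|U_\perp^Tx\|,\quad \|K\|_F^2\le r+\theta^2.
\end{equation}

\begin{definition}\label{defdist}
(Cf.\ \cite{JNS13,LP19}.) For $A\in\mathbb R^{m\times r}$ of rank $r$, let the columns of $Q\in\mathbb R^{m\times r}$ be an orthonormal basis of $\range(A)$. The {\bf Principal Angle Distance} from $A$ to $U$ is
$$\dist(A,U):=\|U_\perp^TQ\|=\max_{0\ne x\in\range(A)}\frac{\|U_\perp^Tx\|}{\|x\|}.$$
It is $1$ if $\rank(A)<r$. Define $\dist(B^T,V)$ in the same way, using $V_\perp$.
\end{definition}

\section{A deterministic estimate for a refinement step}\label{sdet}

\begin{lemma}\label{ledet}
Let $\sigma_{r+1}\le\sigma_r/2$ and $\delta:=\dist(A,U)\le1/2$. Let $\cS\in\mathbb R^{l\times m}$ be any matrix such that
\begin{equation}\label{eqgood}
\|K^T(\cS^T\cS-I)Q\|\le\eta,
\end{equation}
where $\eta\le1/6$. Then $B:=(\cS A)^+\cS M$ satisfies
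$$\dist(B^T,V)\le\tfrac34(\delta+\eta)\le\tfrac12.$$
\end{lemma}

\begin{proof}
The SVD of any matrix $X$ shows that $(X^+)^T$ and $X$ have the same range. For $X=\cS A$ this gives
\begin{equation}\label{eqrange}
\range(B^T)=\range(M^T\cS^T\cS A).
\end{equation}
Take a unit vector $x\in\range(A)$ and put $z:=\cS^T\cS x$ and $y:=M^Tz$. By (\ref{eqgood}), both $W^T(z-x)$ and $U^T(z-x)$ have norm at most $\eta$. Since $\|U_\perp^Tx\|\le\delta$, we obtain from (\ref{eqfacts}) that
\begin{align*}
\|V_\perp^Ty\|&=\sigma_{r+1}\|W^Tz\|\le\sigma_{r+1}(\delta+\eta)\le\tfrac12\sigma_r(\delta+\eta),\\
\|y\|\ge\|V^Ty\|&=\|\Sigma U^Tz\|\ge\sigma_r\big(\sqrt{1-\delta^2}-\eta\big)\ge\tfrac23\sigma_r.
\end{align*}
In particular $y$ is never zero. By (\ref{eqrange}), therefore, $B$ has rank $r$, and every vector in $\range(B^T)$ is a multiple of such a $y$. Divide the first line by the second.
\end{proof}

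\section{Leverage Scores and Sampling and Scaling Matrices}\label{ssmp}

\begin{definition}\label{defp}
(See \cite{DMM08}.) Let $A$ have rank $r$ and let $q_1^T,\dots,q_m^T$ be the rows of $Q$. The numbers $\|q_i\|^2$ are the row {\bf Leverage Scores} of $A$. Given $0<\beta\le1$, {\bf Sampling Probabilities} for $A$ are any positive $p_1,\dots,p_m$ with sum $1$ such that $p_i\ge\beta\|q_i\|^2/r$ for all $i$.
\end{definition}

\begin{definition}\label{defS}
(See \cite[Alg.~4]{DMM08}.) A {\bf Sampling and Scaling Matrix} $\cS\in\mathbb R^{l\times m}$ for $A$ has $l$ independent rows. Each equals $e_i^T/\sqrt{lp_i}$ with probability $p_i$, where $e_i$ is the $i$th coordinate vector.
\end{definition}

\begin{lemma}\label{levar}
{\rm(Cf.\ \cite{DKM06}.)} For such a matrix $\cS$ and any $\eta>0$, bound (\ref{eqgood}) fails with a probability at most
\begin{equation}\label{eqphi}
\varphi:=\frac{r(r+\theta^2)}{\beta l\eta^2}.
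\end{equation}
\end{lemma}

\begin{proof}
Let $k_1^T,\dots,k_m^T$ be the rows of $K$. The matrix $K^T\cS^T\cS Q$ is the average of $l$ independent copies of $k_iq_i^T/p_i$, where $i$ is drawn with probability $p_i$. Each copy has mean $\sum_ik_iq_i^T=K^TQ$. Bounding its variance by its second moment gives
$$\mathbb E\,\|K^T(\cS^T\cS-I)Q\|_F^2\le\frac1l\sum_{i=1}^m\frac{\|k_i\|^2\|q_i\|^2}{p_i}\le\frac{r}{\beta l}\|K\|_F^2\le\varphi\eta^2.$$
Apply Markov's inequality and the bound $\|\cdot\|\le\|\cdot\|_F$.
\end{proof}

\section{Iterative refinement of LRA: the algorithm and its analysis}\label{smain}

\subsection{The algorithm}

\begin{algorithm}\label{alg}
(\cite[Alg.~5.1]{LP19}, where $l$ is set to (\ref{eqlold}).)
\begin{description}
\item[{\sc Input:}] $M\in\mathbb R^{m\times n}$, $A_0\in\mathbb R^{m\times r}$, and positive integers $\tau$ and $l$.
\item[{\sc Initialization:}] Choose $\beta\in(0,1]$.
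\item[{\sc Computations:}]~\\
{\bf FOR} $t=0,1,\dots,\tau-1$ {\bf DO:}
\begin{enumerate}
\item Draw a fresh $l\times m$ sampling and scaling matrix $\cS$ for $A_t$ and set $B_{t+1}:=(\cS A_t)^+\cS M$.
\item Draw a fresh $l\times n$ sampling and scaling matrix $\cS$ for $B_{t+1}^T$ and set $A_{t+1}:=M\cS^T(B_{t+1}\cS^T)^+$.
\end{enumerate}
{\bf END FOR}
\item[{\sc Output:}] $A_\tau$ and $B_\tau$.
\end{description}
\end{algorithm}

A run in which a factor loses rank counts as a failure in the bounds below.

\subsection{Linear convergence}

\begin{theorem}\label{thlin}
Let $\sigma_{r+1}\le\sigma_r/2$, $\dist(A_0,U)\le1/2$, and $0<\eta\le1/6$. Then, with a probability at least $1-2\tau\varphi$ for $\varphi$ of (\ref{eqphi}), the output of Alg.~\ref{alg} satisfies
$$\dist(A_\tau,U)\le3\eta+\tfrac12\big(\tfrac34\big)^{2\tau}.$$
\end{theorem}

\begin{proof}
Transposed, step 2 reads $A_{t+1}^T=(\cS B_{t+1}^T)^+\cS M^T$. This is step 1 for $M^T$, which has the same singular values as $M$, with $U$ and $V$ interchanged. Hence both lemmas apply to both steps.

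Write $\delta_{2t}:=\dist(A_t,U)$ and $\delta_{2t+1}:=\dist(B_{t+1}^T,V)$. Condition on any outcome of the first $k$ steps for which $\delta_k\le1/2$. By Lemmas~\ref{ledet} and \ref{levar}, the bounds
$$\delta_{k+1}\le\tfrac34(\delta_k+\eta)\le\tfrac12$$
fail with a probability at most $\varphi$. Summing over the first index at which they fail, we find that they hold for all $k<2\tau$ with a probability at least $1-2\tau\varphi$. In that case $\delta_{k+1}-3\eta\le\frac34(\delta_k-3\eta)$ for all these $k$, and so $\delta_{2\tau}-3\eta\le(\frac34)^{2\tau}\delta_0$.
\end{proof}

\subsection{Main Theorem: an output error bound}

\begin{theorem}\label{thmain}
Let $\sigma_{r+1}\le\sigma_r/2$, $\dist(A_0,U)\le1/2$, $0<\xi<1/3$, and $0<\epsilon\le(8\theta)^{-2}$. Run Alg.~\ref{alg} with
$$\tau=\Big\lceil\tfrac12\log_{0.87}(8\theta\epsilon)\Big\rceil\quad\text{and any}\quad l\ge2\beta^{-1}r^2\epsilon^{-1}\xi^{-1}.$$
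Then, with a probability at least $1-2\tau\xi$,
$$\dist(A_\tau,U)\le4\theta\sqrt\epsilon.$$
\end{theorem}

\begin{proof}
Apply Thm.~\ref{thlin} with $\eta:=\theta\sqrt\epsilon\le1/8$. Since $r+\theta^2\le2r\theta^2$, we have $\varphi\le2r^2/(\beta l\epsilon)\le\xi$. Since $\sqrt\epsilon\le1/8$, we have $\frac12(\frac34)^{2\tau}\le\frac12\cdot0.87^{2\tau}\le4\theta\epsilon\le\eta$.
\end{proof}

The sample size (\ref{eqlold}) is admissible in Thm.~\ref{thmain}, and this special case is \cite[Thm.~5.2]{LP19}.

\begin{remark}\label{resharp}
For the sample size (\ref{eqlold}) and the same $\tau$, the choice $\eta:=\theta\epsilon/6$ gives more. Now $\varphi\le\xi^4/18$, while $3/4<0.87^2$ implies that $\frac12(\frac34)^{2\tau}\le32\theta^2\epsilon^2\le\epsilon/2$. Hence $\dist(A_\tau,U)\le\theta\epsilon$ with a probability at least $1-\tau\xi^4/9$.
\end{remark}

\section{Conclusions}\label{sconc}

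At the level of subspaces, a sampled ALS step is exactly a step of the power method with a sampled matrix product. The Main Theorem of \cite{LP19} therefore needs no theory of sampled least squares. The direct argument also lowers the sample size by a factor of about $648\epsilon^{-1}\xi^{-3}$ or, for the original sample size, improves the error bound from $4\theta\sqrt\epsilon$ to $\theta\epsilon$. The distribution of $\cS$ enters only through (\ref{eqgood}), so the proof covers any other sketch that satisfies this bound with the same probability.

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{On a singular value bound in the earlier argument}\label{sapp}

Property (3) in the proof of \cite[Thm.~5.1]{LP19} claims that the $r$th singular value of $(\cS Q)^+\cS M$ is at least $\sqrt{1-\delta^2}\,\sigma_r$ with a probability at least $1-\xi$, where $\delta=\dist(A,U)$. This bound holds without sampling, but it leaves no room for the sampling error.

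Take $r=\beta=1$, $M=\diag(1,s)$ with $s=1/(8l)$, and $A=Q=(\sqrt3/2,\,1/2)^T$. Then $\delta=1/2$, $\theta=1$, and $(p_1,p_2)=(3/4,1/4)$. If a fraction $f$ of the $l$ draws select the first row, then
$$\cS^T\cS=\diag\big(4f/3,\,4(1-f)\big),\quad \|\cS Q\|=1,\quad (\cS Q)^+\cS M=\big(2f/\sqrt3,\;2s(1-f)\big).$$
Whenever $f<3/4$, we have $f\le\frac34-\frac1{4l}$, and the norm of the last vector is at most
$$\frac{\sqrt3}2-\frac1{2\sqrt3\,l}+\frac1{4l}<\frac{\sqrt3}2=\sqrt{1-\delta^2}\,\sigma_1.$$
By the Central Limit Theorem, the probability that $f<3/4$ tends to $1/2>\xi$ as $l\to\infty$. To obtain an example with $m\ge l$, replace each row of $M$ and $A$ by $l$ copies divided by $\sqrt l$; the distribution of $(\cS Q)^+\cS M$ is unchanged. In Lemma~\ref{ledet}, the term $-\eta$ in the lower bound on $\|y\|$ accounts for this fluctuation.

\begin{thebibliography}{CEMMP15}

\bibitem[CD26]{CD26}
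S. Chenakkod, M. Derezi\'nski, Accelerating Power Method with Fast Sketching for Stronger Low-Rank Approximation, arXiv:2605.09755, 2026.

\bibitem[CEMMP15]{CEMMP15}
M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu, Dimensionality Reduction for $k$-Means Clustering and Low Rank Approximation, {\em Proc. STOC}, 2015.

\bibitem[DKM06]{DKM06}
P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo Algorithms for Matrices I: Approximating Matrix Multiplication, {\em SIAM J. Comput.}, 36(1), 132--157, 2006.

\bibitem[DMM08]{DMM08}
P. Drineas, M. W. Mahoney, S. Muthukrishnan, Relative-Error CUR Matrix Decompositions, {\em SIAM J. Matrix Anal. Appl.}, 30(2), 844--881, 2008.

\bibitem[H14]{H14}
M. Hardt, Understanding Alternating Minimization for Matrix Completion, {\em Proc. FOCS}, 2014; arXiv:1312.0925.

\bibitem[HP14]{HP14}
M. Hardt, E. Price, The Noisy Power Method: A Meta Algorithm with Applications, {\em Proc. NIPS}, 2014; arXiv:1311.2495 (numbering as in the arXiv version).

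\bibitem[JNS13]{JNS13}
P. Jain, P. Netrapalli, S. Sanghavi, Low-Rank Matrix Completion Using Alternating Minimization, {\em Proc. STOC}, 2013.

\bibitem[LP19]{LP19}
Q. Luan, V. Y. Pan, Superfast Iterative Refinement of Low Rank Approximation of a Matrix Based on the ALS Method and Random Sampling, arXiv:1906.04929, first posted in 2019 (numbering as in the version with this title).

\bibitem[ORU18]{ORU18}
I. V. Oseledets, M. V. Rakhuba, A. Uschmajew, Alternating Least Squares as Moving Subspace Correction, {\em SIAM J. Numer. Anal.}, 56(6), 2018; arXiv:1709.07286.

\end{thebibliography}

\end{document}
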